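\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mes}{\textsc{mes}\xspace}
\newcommand{\proj}{\mathcal{T}}
\newcommand{\dmes}{d_{\mathrm{MES}}}
\newcommand{\dphr}{d_{\mathrm{Phrag}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\avg}{avg}

\title{\bf The Exact Proportionality Degree of Equal Shares and Phragm\'en in Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the proportionality degree of the Method of Equal Shares (\mes) in approval-based participatory budgeting, where the satisfaction of a voter is the number of funded projects that she approves. For every set $T$ of projects, with arbitrary costs, we give an exact formula for the worst-case average satisfaction of a $T$-cohesive group, over all electorates and budgets. For $k$ projects of equal cost, the value was known to lie between $(k-1)/2$ and $(k+1)/2$. We compute it for every $k$, and it equals $(k+1)/2-O(\log k/k)$. We also obtain an exact formula for Phragm\'en's Sequential Rule with arbitrary costs. The formulas can exceed the lower bound of Filos-Ratsikas, Gogulapati and Kalantzis by an unbounded factor, and they separate the two rules: \mes has the strictly larger degree unless both degrees equal $|T|-1$. The gap is always below $1$, and tends to $5/6$ for large sets of equal-cost projects.
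\end{abstract}

\section{Introduction}
In participatory budgeting (PB), the residents of a city vote on which projects to fund from a common budget. A central requirement is proportionality: if a group of voters agrees on a set $T$ of projects, and its share of the budget would pay for $T$, then the outcome should serve this group about as well as $T$ would. Such a group is called $T$-cohesive. Axioms such as Extended Justified Representation (EJR) \citep{aziz2017,peters2021} turn this requirement into a test that a rule passes or fails. The \emph{proportionality degree} \citep{aziz2018,skowron2021} turns it into a number, namely the smallest average satisfaction that a cohesive group can receive.

\citet{filos2026} studied this number for two prominent PB rules, the Method of Equal Shares (\mes) and Phragm\'en's Sequential Rule. Their main result is that both rules have degree at least
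\begin{equation}\label{eq:old}
\frac12\left(\frac{\cost(T)}{\max_{t\in T}\cost(t)}-1\right).
\end{equation}
They match this up to an additive constant, using sets $T$ whose projects have equal or nearly equal costs. Two questions remain. What is the degree when the costs in $T$ differ, in which case \eqref{eq:old} can be close to zero for arbitrarily large $T$? And do the two rules really have the same degree?

\subsection{Our Contribution}
We answer both questions in the same model: ballots are approval sets, satisfaction counts approved funded projects, and the worst case is taken over all instances. Let $c_1\le\dots\le c_k$ be the costs of the projects in $T$, and let $r_j=(c_j+\dots+c_k)/c_j$. Our main result (Theorems~\ref{thm:mes-lower} and~\ref{thm:mes-upper}) is that
\[
\dmes(T)=\min_{1\le j\le k}\bigl\{j-1+\psi(r_j)\bigr\},
\]
where $\psi$ is an explicit piecewise algebraic function (Definition~\ref{def:psi}). For instance, for two projects of equal cost the degree is $(3-\sqrt2)/2$. In order to compare the rules, we also prove (Theorems~\ref{thm:phr-lower} and~\ref{thm:phr-upper}) that
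\[
\dphr(T)=\min_{1\le j\le k}\bigl\{j-1+\varphi(r_j)\bigr\},
\]
where $\varphi$ is the inverse of the renewal function of the uniform distribution on $[0,1]$. Both formulas hold under every tie-breaking rule, and also when the leftover budget is spent greedily by approval score. They have the following consequences (Section~\ref{sec:compare}).
\begin{itemize}[leftmargin=*]
\item[-] Both degrees are at least $(k-1)/2$, and hence at least \eqref{eq:old}, for all costs. There are costs for which both equal $k-1$ while \eqref{eq:old} is below $1/2$.
\item[-] We always have $\dphr(T)\le\dmes(T)<\dphr(T)+1$. The first inequality is strict unless both degrees equal $k-1$.
\item[-] For equal costs, $\dmes(T)=\frac{k+1}{2}-O\bigl(\frac{\log k}{k}\bigr)$, which exceeds $\dphr(T)$ by $5/6+o(1)$ as $k\to\infty$.
\end{itemize}

The main difficulty is the lower bound for \mes. A worst-case execution does not simply empty the accounts of voters one after another, since leaving a voter with a small remainder costs her one project and still raises the price for everyone else. The function $\psi$ records the optimal use of such remainders. With unequal costs, the remainders can moreover be spent on cheap projects of $T$ in the middle of the execution. We control this effect with a potential that is the minimum of two functions.

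\subsection{Related Work}
\mes is due to \citet{peters2020} for multiwinner voting, where all costs are equal, and to \citet{peters2021} for PB. The rule of \citet{phragmen1894} was adapted to PB by \citet{los2022}.

In multiwinner voting, consider a group entitled to $k$ seats. EJR gives it average satisfaction at least $(k-1)/2$ \citep{sanchez2017}. This applies to \mes, for which \citet{lackner2023} give the upper bound $(k+1)/2$. To our knowledge, this gap had not been closed. For Phragm\'en's rule, \citet{skowron2021} proves the lower bound $(k-1)/2$, and an upper bound that approaches $k/2$ for large committees. Proportional Approval Voting achieves $k-1$ \citep{aziz2018}, and so does its affordable variant \citep{baychkov2026}.

For PB, the closest works are \citep{filos2026} and \citep{skowron2026}. The latter considers additive utilities and obtains the degree $(\alpha-u_{\max})/2$ for a Phragm\'en-inspired rule called PropRank and, under a divisibility assumption, for all EJR outcomes. In our model this reads $(k-1)/2$. That bound does not depend on the costs, and the exact values can be twice as large.

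Some of our arguments develop earlier ideas. Ordering the voters of a cohesive group so as to bound their payments follows \citet[Lemma~1]{filos2026}; our Lemma~\ref{lem:order} additionally accounts for the remainders. Our instance for \mes refines those of \citet{lackner2023} and \citet{filos2026}, in which voters are exhausted at increasing prices. Charging the voters cyclically under Phragm\'en's rule goes back to \citet{skowron2021}.

\section{Preliminaries}
A \emph{PB instance} $I$ consists of a set $N$ of $n$ voters, a finite set $\proj$ of projects, a budget $B>0$, a cost $\cost(t)>0$ for each $t\in\proj$, and an approval set $A_i\subseteq\proj$ for each $i\in N$. We write $\cost(T)=\sum_{t\in T}\cost(t)$ and $N_t=\{i\in N:t\in A_i\}$. A \emph{PB rule} $f$ returns a set $W=f(I)\subseteq\proj$ with $\cost(W)\le B$. The rule \emph{with exhaustion} then goes through the unselected projects in non-increasing order of $|N_t|$ and adds those that still fit.

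\begin{definition}[Cohesive Group \citep{peters2021}]
Let $T\subseteq\proj$ be nonempty. A group $V\subseteq N$ is \emph{$T$-cohesive} if $T\subseteq A_i$ for all $i\in V$ and $|V|\cdot B/n\ge\cost(T)$.
\end{definition}

\begin{definition}[Proportionality Degree]
The \emph{average satisfaction} of $V$ is $\avg_W(V)=\frac1{|V|}\sum_{i\in V}|W\cap A_i|$. For a set $T$ of projects with given costs, the \emph{proportionality degree} $d_f(T)$ is the infimum of $\avg_{f(I)}(V)$ over all instances $I$ containing $T$ and all $T$-cohesive groups $V$ of $I$.
\end{definition}

Thus $d_f(T)$ is the best guarantee that, like \eqref{eq:old}, depends only on the costs in $T$. Throughout, $n_V=|V|$ and $k=|T|$, the costs in $T$ are $c_1\le\dots\le c_k$, and
\[
r_j=\frac{c_j+\dots+c_k}{c_j}\qquad(1\le j\le k).
\]
Note that $r_j\ge k-j+1$ and $r_k=1$.

\section{Proportionality Degree of the Method of Equal Shares}
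We begin with the rule, and with the function that describes its degree.

\begin{definition}[Method of Equal Shares \citep{peters2021}]
Every voter $i$ starts with balance $b_i=B/n$. An unselected project $t$ is \emph{$\rho$-affordable} if $\sum_{i\in N_t}\min(b_i,\rho)=\cost(t)$. In each round, the rule selects a project $t$ that is $\rho$-affordable for the smallest possible $\rho$, and each $i\in N_t$ pays $\min(b_i,\rho)$. We call $\rho$ the \emph{price} of the round. The rule terminates when no project is affordable.
\end{definition}

\begin{definition}[The function $\psi$]\label{def:psi}
Let $\psi(z)=0$ for $z\le1$. For $q=1,2,\dots$ in turn, put $w_q=q-\psi(q)$, and let $\theta_q$ be the smallest $\theta\in(0,1)$ such that
\begin{equation}\label{eq:switch}
\theta\left(1+w_q\Bigl(\frac{q(1-\theta)}{q+\theta}\Bigr)^{1/(q+1)}\right)=1 .
\end{equation}
For $z=q+\theta$, let
\[
\psi(z)=\begin{cases}
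q-w_q\Bigl(\dfrac{q(1-\theta)}{z}\Bigr)^{1/(q+1)}&\text{if }0\le\theta\le\theta_q,\\[3mm]
q+1-\dfrac{q+\theta_q}{\theta_q\,z}&\text{if }\theta_q\le\theta\le1.
\end{cases}
\]
\end{definition}

This is well defined. Inductively $w_q>0$, so the left side of \eqref{eq:switch}, which vanishes at $\theta=0$, exceeds $1$ for $\theta$ slightly below $1$. The two cases agree at $\theta_q$ by \eqref{eq:switch}. For example, $\theta_1=1/\sqrt2$ and $\psi(2)=(3-\sqrt2)/2$.

For $z\ge1$, write $q=\lfloor z\rfloor$ and $\theta=z-q$. Then
\begin{equation}\label{eq:ode}
z\psi'(z)=\min\left\{\frac{q-\psi(z)}{1-\theta},\ q+1-\psi(z)\right\},
\end{equation}
with the right derivative at $z=1$. Indeed, differentiating the two cases gives the two terms. The first term is the smaller one exactly when $\theta(q+1-\psi(z))\le1$, and this product is at most $1$ for $\theta\le\theta_q$ and at least $1$ for $\theta\ge\theta_q$. The one-sided derivatives agree at the breakpoints, so $\psi$ is continuously differentiable on $[1,\infty)$. We write
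\[
H(z)=\psi(z)+z\psi'(z).
\]
The following properties are proved in Appendix~\ref{app:psi}.

\begin{lemma}\label{lem:psi}
For every $z\ge1$:
\begin{enumerate}[(a)]
\item $\frac12\bigl(z-\frac1z\bigr)\le\psi(z)<\frac{z+1}2$. Moreover, $\psi(z)=\frac{z+1}2-O\bigl(\frac{\log z}z\bigr)$ as $z\to\infty$.
\item $0<\psi'(z)\le1$. Hence $\psi$ is non-decreasing and $1$-Lipschitz on $\mathbb R$.
\item If $\beta\in[0,1]$ and $u\ge z-\beta$ is an integer, then $\psi(z)+(1-\beta)z\psi'(z)\le u$.
\item $\psi(H(z)+1)\le\psi(z)+1$.
\end{enumerate}
\end{lemma}

We now prepare the lower bound. Fix an execution of \mes with outcome $W$, and a $T$-cohesive group $V$. Let $a=|W\cap T|$, and suppose that $a<k$. We regard termination as one more round, of price $\infty$, in which nothing is selected. Cutting the execution after each selection from $T$ divides it into \emph{stages} $1,\dots,a+1$.

\begin{lemma}\label{lem:round}
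The prices of successive rounds are non-decreasing. At the start of a round of stage $\ell$ with price $\rho$, we have $\sum_{i\in V}\min(b_i,\rho)\le c_\ell$.
\end{lemma}
\begin{proof}
Balances only decrease, so the smallest price at which a given project is affordable only increases. This gives the first claim. At the start of a round of stage $\ell$, exactly $\ell-1$ projects of $T$ have been selected, so some unselected $t\in T$ costs at most $c_\ell$. If the inequality failed, then by continuity $t$ would be affordable at a price below $\rho$.
\end{proof}

Let $\rho_\ell$ be the price of the last round of stage $\ell$, so that $\rho_{a+1}=\infty$. Let $U_1=V$, and let $U_{\ell+1}$ consist of the voters in $U_\ell$ whose balance at the start of that round exceeds $\rho_\ell$. Put
\[
n_\ell=|U_\ell|,\qquad e_\ell=B/n-\rho_1-\dots-\rho_{\ell-1},\qquad u_i=|(A_i\cap W)\setminus T| .
\]
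A voter in $U_\ell$ pays exactly $\rho_1,\dots,\rho_{\ell-1}$ for the first $\ell-1$ projects selected from $T$. In particular $e_\ell>0$ whenever $n_\ell>0$. Also $n_{a+2}=0$.

\begin{lemma}\label{lem:order}
Let $n_\ell>0$. For $i\in U_\ell\setminus U_{\ell+1}$, let $p_i$ be the balance of $i$ at the start of the last round of stage $\ell$. These voters can be numbered $n_{\ell+1}+1,\dots,n_\ell$ and given numbers $s_i>0$ so that the following holds. Write $p(y)=p_{\lceil y\rceil}$, $s(y)=s_{\lceil y\rceil}$, $u(y)=u_{\lceil y\rceil}$ and
\[
\mu(y)=c_\ell-\int_y^{n_\ell}p(x)\,dx .
\]
Then for all real $y\in(n_{\ell+1},n_\ell]$,
\begin{equation}\label{eq:order}
p(y)\le s(y)\le\frac{\mu(y)}y\qquad\text{and}\qquad e_\ell-p(y)\le u(y)\,s(y).
\end{equation}
Moreover, if $n_{\ell+1}>0$ then $\mu(n_{\ell+1})\ge n_{\ell+1}\rho_\ell$.
\end{lemma}
\begin{proof}
Consider the payments of voter $i$ for projects outside $T$ before the last round of stage $\ell$. There are at most $u_i$ of them, and they sum to $e_\ell-p_i$. Let $s_i$ be the maximum of $p_i$ and these payments. Then $p_i\le s_i$ and $e_\ell-p_i\le u_is_i$, which forces $s_i>0$. Since prices are non-decreasing and $i\notin U_{\ell+1}$, we have $s_i\le\rho_\ell$. Number the voters so that $s_i$ is non-increasing in $i$.

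Fix $i$, and consider the start of the first round whose price is at least $s_i$. This round is no later than the last round of stage $\ell$, so Lemma~\ref{lem:round} gives $\sum_{h\in V}\min(b_h,s_i)\le c_\ell$. We bound the terms of this sum.
\begin{itemize}[leftmargin=*]
\item[-] A voter in $U_{\ell+1}$ has balance greater than $\rho_\ell\ge s_i$.
\item[-] A voter numbered $h\le i$ has $s_h\ge s_i$. So either $p_h\ge s_i$, or she makes a payment of at least $s_i$, which cannot have happened yet. In both cases $b_h\ge s_i$.
\item[-] A voter numbered $h>i$ has $b_h\ge p_h$ and $s_i\ge s_h\ge p_h$.
\end{itemize}
Therefore $i\,s_i+\sum_{h>i}p_h\le c_\ell$, that is, $\mu(i)\ge i\,s_i$. For $y\in(i-1,i]$ it follows that $\mu(y)=\mu(i)-(i-y)p_i\ge y\,s_i$. The last claim is Lemma~\ref{lem:round} applied to the last round of stage $\ell$.
\end{proof}

We can now prove the guarantee.

\begin{theorem}\label{thm:mes-lower}
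For every $T$ and every tie-breaking rule, \mes, with or without exhaustion, satisfies
\[
\dmes(T)\ge\min_{1\le j\le k}\{j-1+\psi(r_j)\}.
\]
\end{theorem}
\begin{proof}
Exhaustion only adds projects, so we may ignore it. If $T\subseteq W$, then $\avg_W(V)\ge k$, which exceeds the term $j=k$. So let $a<k$. We show by downward induction on $\ell$ that, whenever $n_\ell>0$,
\begin{equation}\label{eq:induction}
\sum_{i\in U_\ell}u_i\ \ge\ n_\ell\cdot\min_{\ell\le j\le a+1}\left\{\psi\Bigl(\frac{n_\ell e_\ell-(c_\ell+\dots+c_{j-1})}{c_j}\Bigr)-(a+1-j)\right\}.
\end{equation}
The theorem follows from the case $\ell=1$, because $n_1e_1\ge\cost(T)$ and $\avg_W(V)=a+\frac1{n_V}\sum_{i\in V}u_i$.

Fix $\ell$ and take $p,s,u,\mu$ from Lemma~\ref{lem:order}. All derivatives in $y$ are taken almost everywhere; in particular $\mu'=p$. We use the fact that a locally Lipschitz function has derivative zero almost everywhere on its zero set.

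\medskip\noindent\emph{The first potential.} For $y\in(n_{\ell+1},n_\ell]$, let
\[
\zeta(y)=\frac{y\,e_\ell}{\mu(y)},\qquad\beta(y)=\frac{y\,p(y)}{\mu(y)},\qquad P(y)=y\,\psi(\zeta(y)).
\]
By \eqref{eq:order}, $\beta\in[0,1]$ and $u\ge\zeta-\beta$. Also $y\zeta'=(1-\beta)\zeta$. Where $\zeta>1$, Lemma~\ref{lem:psi}(c) gives
\begin{equation}\label{eq:P}
P'=\psi(\zeta)+(1-\beta)\zeta\psi'(\zeta)\le u .
\end{equation}
Where $\zeta\le1$ we have $P=0$. So $P'\le u$ almost everywhere.

Suppose that $n_{\ell+1}=0$, which covers the base case $\ell=a+1$. Since $\zeta\le e_\ell/s$ is bounded, $P(y)\to0$ as $y\to0$. Integrating gives $\sum_{i\in U_\ell}u_i\ge P(n_\ell)=n_\ell\psi(n_\ell e_\ell/c_\ell)$, which implies \eqref{eq:induction}.

\medskip\noindent\emph{The second potential.} Now suppose that $n_{\ell+1}>0$. Then $\mu>0$ on the closed interval $[n_{\ell+1},n_\ell]$, so $P$ is defined on all of it. Let $j\ge\ell+1$ attain the minimum in \eqref{eq:induction} for $\ell+1$. Put $g=j-\ell\ge1$ and $S=c_{\ell+1}+\dots+c_{j-1}$, so that $0\le S\le(g-1)c_j$. Let
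\[
z(y)=\frac{y\,e_\ell-\mu(y)-S}{c_j},\qquad Q(y)=y\,\psi(z(y))+n_\ell\,g .
\]
As $\mu(n_{\ell+1})\ge n_{\ell+1}\rho_\ell$, we have $z(n_{\ell+1})\le(n_{\ell+1}e_{\ell+1}-S)/c_j$. The induction hypothesis and $n_{\ell+1}\le n_\ell$ now give
\begin{equation}\label{eq:survivors}
\sum_{i\in U_{\ell+1}}u_i\ \ge\ n_{\ell+1}\psi(z(n_{\ell+1}))-n_\ell(a+1-j)\ =\ Q(n_{\ell+1})-n_\ell(a+1-\ell).
\end{equation}

We claim that $Q'\le u$ almost everywhere on the set where $Q<P$. Where $z\le1$, $Q$ is constant, so assume $z>1$. From $Q<P$ and $y\le n_\ell$ we get $\psi(\zeta)>\psi(z)+g$. By parts (b) and (d) of Lemma~\ref{lem:psi},
\[
\psi(\zeta-g+1)\ge\psi(\zeta)-(g-1)>\psi(z)+1\ge\psi(H(z)+1),
\]
and therefore $H(z)<\zeta-g$. Let $\gamma=\mu/c_j$. Then $0<\gamma\le1$ and $z=\gamma(\zeta-1)-S/c_j$. Since $u\ge\zeta-1$,
\[
0\ \le\ \gamma u-z\ =\ \gamma(u-\zeta+1)+S/c_j\ \le\ u-\zeta+g .
\]
By \eqref{eq:order}, $y(e_\ell-p)\le u\mu$. Using $0<\psi'\le1$, we conclude that
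\begin{align*}
Q'=\psi(z)+\frac{y(e_\ell-p)}{c_j}\,\psi'(z)&\le\psi(z)+\gamma u\,\psi'(z)\\
&=H(z)+(\gamma u-z)\psi'(z)\le(\zeta-g)+(u-\zeta+g)=u,
\end{align*}
as claimed.

\medskip\noindent\emph{Combining the two.} The function $\min(P,Q)$ is Lipschitz on $[n_{\ell+1},n_\ell]$. Almost everywhere, its derivative equals $P'$ on $\{P\le Q\}$ and $Q'$ on $\{Q<P\}$, so it is at most $u$. Hence
\[
\sum_{i\in U_\ell\setminus U_{\ell+1}}u_i\ \ge\ \min\{P(n_\ell),Q(n_\ell)\}-Q(n_{\ell+1}).
\]
Adding \eqref{eq:survivors} yields $\sum_{i\in U_\ell}u_i\ge\min\{P(n_\ell),Q(n_\ell)\}-n_\ell(a+1-\ell)$. Since $\mu(n_\ell)=c_\ell$, the right side is $n_\ell$ times the smaller of the terms with indices $\ell$ and $j$ in \eqref{eq:induction}. This completes the induction.
\end{proof}

Next, we show that the bound is exact for every cost vector. The instances use only costs that occur in $T$, and their budgets are integer multiples of $\cost(T)$. For equal costs they are therefore multiwinner elections.

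\begin{theorem}\label{thm:mes-upper}
For every $T$ and every tie-breaking rule, \mes, with or without exhaustion, satisfies
\[
\dmes(T)\le\min_{1\le j\le k}\{j-1+\psi(r_j)\}.
\]
\end{theorem}
\begin{proof}
Let $j$ be the smallest index attaining the minimum, and let $r=r_j$. Then $c_{j-1}<c_j$, where $c_0=0$. Otherwise $r_{j-1}=r_j+1$, and by Lemma~\ref{lem:psi}(b) the index $j-1$ would also attain the minimum. We let $n_V\to\infty$; implicit constants depend only on the cost ratios in $T$.

\medskip\noindent\emph{Building blocks.} Choose the unit of money so that $c_j=n_V$. The projects of $T$ are approved exactly by a group $V$ of $n_V$ voters. The budget is set so that $B/n=\cost(T)/n_V$. Thus $V$ is $T$-cohesive and $B/n\ge r$. There are two further kinds of projects.
\begin{itemize}[leftmargin=*]
\item[-] A \emph{decoy of level $\sigma$} for a voter $i\in V$ costs $n_V$. It is approved by $i$ and by $\lceil n_V/\sigma\rceil$ new voters who approve nothing else.
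\item[-] There are $\lfloor B/c_1\rfloor+1$ \emph{fillers} of cost $c_1$. They are approved by one block of $F$ new voters who approve nothing else. We take $F$ larger than the number of supporters of any other project, and such that $n_V$ divides $n$.
\end{itemize}
Exhaustion adds fillers until less than $c_1$ remains, and then nothing fits. So it does not affect $V$. Until it is selected, a decoy of level $\sigma\le r$ is affordable at a price of at most $\sigma$, thanks to its new voters. It is therefore selected before any round of price greater than $\sigma$. Its price is at least $n_V/(\lceil n_V/\sigma\rceil+1)\ge\sigma-2\sigma^2/n_V$.

\medskip\noindent\emph{A continuous schedule.} For $\sigma\in[1,r]$, write $r/\sigma=q+\theta$ with $q=\lfloor r/\sigma\rfloor$. Let $(u(\sigma),\beta(\sigma))$ be $(q,\theta)$ if $\theta\le\theta_q$, and $(q+1,0)$ otherwise. By \eqref{eq:ode}, Lemma~\ref{lem:psi}(c) holds with equality for this pair at $z=r/\sigma$. A voter with balance $r$ who is charged $u(\sigma)$ times at price $\sigma$ is left with $p(\sigma)=\beta(\sigma)\sigma$. Since $\beta$ is bounded away from $1$, we can define the decreasing function
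\[
y(\sigma)=\exp\left(-\int_1^\sigma\frac{ds}{s(1-\beta(s))}\right).
\]
It satisfies $y=-\sigma(1-\beta)y'$, which gives $(\sigma y)'=p\,y'$ and $\bigl(y\,\psi(r/\sigma)\bigr)'=u\,y'$. Integrating,
\begin{equation}\label{eq:schedule}
\rho\,y(\rho)+\int_1^\rho p\,|y'|\,d\sigma=1\quad(1\le\rho\le r),\qquad\quad\int_1^r u\,|y'|\,d\sigma=\psi(r).
\end{equation}
For $x\in(y(r),1]$, let $\sigma_x=y^{-1}(x)$, $u_x=u(\sigma_x)$ and $p_x=p(\sigma_x)$. For $x\in[0,y(r)]$, let $\sigma_x=r$, $u_x=0$ and $p_x=r$. For $\rho\ge1$, let $G_\rho(x)=p_x$ if $\sigma_x<\rho$, and $G_\rho(x)=\min(\rho,r)$ otherwise. Then \eqref{eq:schedule} says that
\begin{equation}\label{eq:integrals}
\int_0^1G_\rho(x)\,dx=1\quad\text{for all }\rho\ge1,\qquad\quad\int_0^1u_x\,dx=\psi(r).
\end{equation}
Both integrands are piecewise monotone, with total variation bounded independently of $\rho$.

\medskip\noindent\emph{The instance.} Fix $\sigma^*$ with $\max(1/2,\,c_{j-1}/c_j)<\sigma^*<1$. Split $V$ into a set $V_0$ of $\lceil\sqrt{n_V}\rceil$ voters and a set $V_1$ of the remaining $n'$ voters. Each voter in $V_0$ gets $2\lceil r\rceil$ decoys of level $\sigma^*$. The $i$-th voter in $V_1$ gets $u_x$ decoys of level $\sigma_x$, where $x=i/n'$.

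For large $n_V$, the $j-1$ cheapest projects of $T$ have lower prices than all decoys and all other projects of $T$. So $V$ pays for them first, in equal shares, and each member is left with $r$. Suppose that a further project of $T$ is selected, at price $\rho$. At the start of that round $\sum_{i\in V}\min(b_i,\rho)\ge c_j=n_V$, so $\rho\ge1$. All decoys of level below $\rho$ have already been selected. Hence the voters in $V_0$ have no money, and the $i$-th voter in $V_1$ has $\min(b_i,\rho)\le G_\rho(i/n')+O(1/n_V)$. Comparing the Riemann sum with \eqref{eq:integrals},
\[
\sum_{i\in V}\min(b_i,\rho)\le n'+O(1)<n_V
\]
for large $n_V$, a contradiction. So $|W\cap T|=j-1$, and \eqref{eq:integrals} gives $\avg_W(V)\le j-1+\psi(r)+O(n_V^{-1/2})$.
\end{proof}

\section{Proportionality Degree of the Phragm\'en Sequential Rule}
We show that the degree of Phragm\'en's rule depends on the costs in the same way, with another function in place of $\psi$.

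\begin{definition}[Phragm\'en's Sequential Rule \citep{los2022}]
All balances start at zero and grow at unit speed. As soon as the supporters of an unselected project $t$ hold $\cost(t)$ in total, $t$ is selected and their balances are reset to zero. If selecting $t$ would exceed the budget, the rule stops instead. It also stops if no unselected project has a supporter.
\end{definition}

Let $M(v)=0$ for $v<0$, and
\begin{equation}\label{eq:renewal}
M(v)=1+\int_{v-1}^vM(x)\,dx\qquad(v\ge0).
\end{equation}
This is a classical renewal function: $M(v)$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $v$. It is continuous and strictly increasing on $[0,\infty)$, and equals $e^v$ on $[0,1]$. By the renewal theorem, $M(v)-2v\to2/3$ as $v\to\infty$ \citep[Section~XI.3]{feller1971}. Let $\varphi:[1,\infty)\to[0,\infty)$ be its inverse.

We use the following \emph{comparison principle}. Let $f$ vanish on $(-\infty,0)$ and be bounded and measurable on $[0,v_0]$. If $f(v)\le1+\int_{v-1}^vf$ on $[0,v_0]$, then $f\le M$ there. Indeed, $\Delta=\max(f-M,0)$ satisfies $\Delta(v)\le\int_0^v\Delta$, so it vanishes by Gr\"onwall's inequality. The same holds with both inequalities reversed.

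\begin{lemma}\label{lem:M}
For all $v,w\ge0$:
\begin{enumerate}[(a)]
\item $2v+2-2\ln2\le M(v)\le2v+1$.
\item $M(v+w)-1\ge(M(v)-1)+(M(w)-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $E(v)=M(v)-2v$. On $[0,1]$ we have $E(v)=e^v-2v\in[2-2\ln2,\,1]$. For $v\ge1$, \eqref{eq:renewal} gives $E(v)=\int_{v-1}^vE$. Gr\"onwall's inequality, applied to the distance of $E(v)$ from $[2-2\ln2,\,1]$, shows that $E$ stays in this interval.

(b) Fix $w$. Let $f(v)=M(v+w)-M(w)+1$ for $v\ge0$, and $f(v)=0$ for $v<0$. For $v\ge1$, \eqref{eq:renewal} gives $f(v)=1+\int_{v-1}^vf$. For $0\le v<1$, it gives
\[
f(v)-1-\int_0^vf=\int_{w-(1-v)}^wM-(1-v)\int_{w-1}^wM\ \ge\ 0,
\]
because $M$ is non-decreasing. By the comparison principle, $f\ge M$.
\end{proof}

\begin{theorem}\label{thm:phr-lower}
For every $T$ and every tie-breaking rule, Phragm\'en's rule, with or without exhaustion, satisfies
\[
\dphr(T)\ge\min_{1\le j\le k}\{j-1+\varphi(r_j)\}.
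\]
\end{theorem}
\begin{proof}
Let $V$ be $T$-cohesive. As before, we ignore exhaustion and assume $a=|W\cap T|<k$. The rule then stops because of a project $t$ with $\cost(W)+\cost(t)>B$. The voters have earned at least $\cost(W)+\cost(t)$ by that moment, so it comes after time $B/n$.

The selections from $T$ divide the execution into stages $1,\dots,a+1$. At the start of stage $\ell$, all balances in $V$ are zero. During the stage their sum is at most $c_\ell$, since an unselected project of $T$ costs at most $c_\ell$.

Fix a stage $\ell$, and let $\lambda_\ell$ be its duration. A \emph{reset} is a pair consisting of a voter $i\in V$ and a project of $A_i\setminus T$ selected in this stage. Let there be $L$ resets, and put $v_\ell=L/n_V$. Number them $0,\dots,L-1$ in order of selection, and let $\tau_h$ be the time of reset $h$, measured from the start of the stage. Put $\tau_L=\lambda_\ell$, and $\tau_h=0$ for $h<0$.

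Consider the moment just before the selection that causes reset $h$, or just before the end of the stage if $h=L$. The balance of a voter in $V$ is $\tau_h$ minus the time of her latest reset, or $\tau_h$ if she has had none. These latest resets are distinct and have indices below $h$. Therefore
\[
n_V\tau_h\le c_\ell+\tau_{h-1}+\dots+\tau_{h-n_V}\qquad(0\le h\le L).
\]
So the function $f(v)=n_V\tau_{\lfloor vn_V\rfloor}/c_\ell$ satisfies $f(v)\le1+\int_{v-1}^vf$ at the points $v=h/n_V$. As $f$ is a non-decreasing step function, the inequality holds on all of $[0,v_\ell]$. The comparison principle gives $n_V\lambda_\ell\le c_\ell M(v_\ell)$.

We now sum over the stages, using $c_\ell\le c_{a+1}$ and Lemma~\ref{lem:M}(b):
\begin{align*}
\cost(T)\le\frac{n_VB}n\le\sum_{\ell=1}^{a+1}c_\ell M(v_\ell)
&\le\sum_{\ell=1}^{a+1}c_\ell+c_{a+1}\sum_{\ell=1}^{a+1}(M(v_\ell)-1)\\
&\le\sum_{\ell=1}^{a}c_\ell+c_{a+1}M\Bigl(\sum_{\ell=1}^{a+1}v_\ell\Bigr).
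\end{align*}
Hence $\avg_W(V)=a+\sum_\ell v_\ell\ge a+\varphi(r_{a+1})$.
\end{proof}

The matching instance is assembled from the same building blocks as the one for \mes.

\begin{theorem}\label{thm:phr-upper}
For every $T$ and every tie-breaking rule, Phragm\'en's rule, with or without exhaustion, satisfies
\[
\dphr(T)\le\min_{1\le j\le k}\{j-1+\varphi(r_j)\}.
\]
\end{theorem}
\begin{proof}
Fix $j$ and $\varepsilon\in(0,1)$. Let $r=r_j$ and $\tau^*=(c_1+\dots+c_{j-1})/c_j$. We use the building blocks from the proof of Theorem~\ref{thm:mes-upper}. So $c_j=n_V$, $B/n=\tau^*+r$, and exhaustion does not affect $V$. Implicit constants may now also depend on $\varepsilon$. Unless the rule stops first, a decoy of level $\sigma$ is selected at a time between $\sigma-2\sigma^2/n_V$ and $\sigma$. Indeed, its new voters alone hold its cost at time $\sigma$, and no balance exceeds the elapsed time.

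Number the voters in $V$ by $0,\dots,n_V-1$, and let $L=\bigl\lceil n_V\,\varphi\bigl(\frac{r+\varepsilon}{1-\varepsilon}\bigr)\bigr\rceil$. For $h=0,\dots,L-1$, give voter $h\bmod n_V$ a decoy of level
\[
\tau^*+(1-\varepsilon)M(h/n_V).
\]
Some filler is always unselected. So if the rule is running at time $\tau$, the filler block has spent at least $F\tau-c_1$, and thus $F\tau-c_1\le B=n(\tau^*+r)$. Since $n-F$ does not depend on $F$, we can take $F$ so large that the rule stops before time $\tau^*+r+\varepsilon$. The budget cannot stop it before time $B/n>\tau^*$.

For large $n_V$, no decoy is selected by time $\tau^*$. At that time $V$ has bought $j-1$ cheapest projects of $T$ and has no money. Consider a later time $\tau^*+x$ at which the rule is running. Let $h$ be the number of decoys of level below $\tau^*+x$. All of them have been selected. Moreover $x\le(1-\varepsilon)M(h/n_V)$, by the definition of $h$ if $h<L$, and by the choice of $L$ if $h=L$.

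For each $h'\in\{h-n_V,\dots,h-1\}$, voter $h'\bmod n_V$ had zero balance at some earlier moment no sooner than $\tau^*+(1-\varepsilon)M(h'/n_V)-O(1/n_V)$. This includes negative $h'$, for which $M$ vanishes. By \eqref{eq:renewal} and the monotonicity of $M$, the total balance of $V$ is therefore at most
\[
(1-\varepsilon)\Bigl(n_VM(h/n_V)-\sum_{h'=h-n_V}^{h-1}M(h'/n_V)\Bigr)+O(1)\ \le\ (1-\varepsilon)n_V+O(1).
\]
For large $n_V$ this is less than $c_j$, so no further project of $T$ is selected. Hence $\avg_W(V)\le j-1+L/n_V$. Letting $n_V\to\infty$ and then $\varepsilon\to0$ proves the theorem.
\end{proof}

\section{Comparison of the Two Rules}\label{sec:compare}
The exact formulas allow us to compare the rules for every $T$. Both are within $1$ of the elementary expression
\[
D(T)=\min_{1\le j\le k}\left\{j-1+\frac{r_j-1}2\right\}.
\]

\begin{theorem}\label{thm:compare}
For every set $T$ of $k$ projects,
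\[
\frac12\left(\frac{\cost(T)}{c_k}-1\right)\le\frac{k-1}2\le D(T)\le\dphr(T)\le\dmes(T)<D(T)+1,
\]
and $\dphr(T)=\dmes(T)$ if and only if $\dphr(T)=k-1$. If all costs in $T$ are equal, then $\dmes(T)=\psi(k)$ and $\dphr(T)=\varphi(k)$, and as $k\to\infty$,
\[
\psi(k)=\frac{k+1}2-O\Bigl(\frac{\log k}k\Bigr),\qquad\psi(k)-\varphi(k)\to\frac56 .
\]
\end{theorem}
\begin{proof}
The first two inequalities follow from $\cost(T)\le kc_k$ and $r_j\ge k-j+1$. Lemma~\ref{lem:M}(a) gives $\varphi(z)\ge(z-1)/2$, and Lemma~\ref{lem:psi}(a) gives $\psi(z)<(z+1)/2$. These yield the third and the last inequality. For $z\ge2$, the same lemmas give
\[
\varphi(z)\le\frac z2-(1-\ln2)<\frac z2-\frac14\le\psi(z).
\]
So every term with $j<k$ is strictly larger for \mes than for Phragm\'en's rule, while the term $j=k$ equals $k-1$ for both. This proves the fourth inequality and its equality case.

For equal costs, $r_j=k-j+1$. We have $\psi(z+1)\le\psi(z)+1$ by Lemma~\ref{lem:psi}(b). Also $\varphi(z+1)\le\varphi(z)+1$, since $M(v+1)\ge M(v)+e-1$ by Lemma~\ref{lem:M}(b). So both minima are attained at $j=1$. The asymptotics follow from Lemma~\ref{lem:psi}(a) and $M(v)-2v\to2/3$.
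\end{proof}

Table~\ref{tab:values} lists the first values for equal costs. To see the effect of unequal costs, let $T$ consist of $k-1$ projects of cost $1$ and one project of cost $k$. Then $r_j=2k-j$ for $j<k$, so $D(T)=k-1$ and both rules have degree exactly $k-1$. The bound \eqref{eq:old} is $(k-1)/(2k)<1/2$. In particular, the upper bounds that \citet{filos2026} derive from nearly equal costs do not extend to all cost vectors.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$k$&2&3&4&5&$k\to\infty$\\
\midrule
Bound \eqref{eq:old}&0.50&1.00&1.50&2.00&$k/2-1/2$\\
Phragm\'en&0.69&1.16&1.67&2.17&$k/2-1/3+o(1)$\\
\mes&0.79&1.42&2.01&2.57&$k/2+1/2-o(1)$\\
\bottomrule
\end{tabular}
\caption{The proportionality degree for $k$ projects of equal cost, rounded to two decimals.}
\label{tab:values}
\end{table}

\section{Conclusion and Future Work}
We have determined the proportionality degree of \mes and of Phragm\'en's Sequential Rule for every cost vector. Up to an additive error below one project, the rules are equally good, as \citet{filos2026} found for nearly equal costs. The exact values favour \mes.

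Two questions are left open. In our worst-case instances the cohesive group is a small part of the electorate, and the degree may be larger when the group holds a fixed fraction of the votes. It would also be useful to have exact formulas when satisfaction is measured by the cost of the approved funded projects.

\appendix
\section{The proof of Lemma~\ref{lem:psi}}\label{app:psi}
\begin{proof}
Write $q=\lfloor z\rfloor$ and $\theta=z-q$, and abbreviate $\psi(z)$ to $\psi$. By \eqref{eq:ode} and the identity $H=(z\psi)'$,
\begin{equation}\label{eq:H}
H(z)=q+\min\left\{\frac{\theta(q-\psi)}{1-\theta},\,1\right\},\qquad z\psi=\int_1^zH(x)\,dx .
\end{equation}

(a) Wherever $\psi\ge z-1$, we have $q-\psi\le1-\theta$, and so $z\psi'(z)\le1$ by \eqref{eq:ode}. Thus $\psi(z)-(z-1)$ vanishes at $z=1$ and has a non-positive derivative wherever it is non-negative. It follows that $\psi\le z-1$ everywhere, that is, $q-\psi\ge1-\theta$. Now \eqref{eq:H} gives
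\[
z\le H(z)\le q+1 .
\]
Integrating the left inequality gives $z\psi\ge(z^2-1)/2$. Integrating the right one gives
\[
z\psi\le\int_1^z(\lfloor x\rfloor+1)\,dx=\frac{z(z+1)}2-1+\frac{\theta(1-\theta)}2<\frac{z(z+1)}2 .
\]
The difference $\lfloor x\rfloor+1-H(x)$ lies in $[0,1]$, and it vanishes outside the intervals $[i,i+\theta_i]$, $i=1,2,\dots$. By the upper bound just proved, $1/\theta_i=i+1-\psi(i+\theta_i)>i/2$. Hence $z\psi\ge z(z+1)/2-1-\sum_{i\le q}2/i$, which gives the asymptotic formula.

(b) Both terms in \eqref{eq:ode} are positive, so $\psi'(z)>0$. We show that one of them is at most $z$, using $\psi\ge\frac{(z-1)(z+1)}{2z}$. If $\theta\le\frac{z+1}{2z}$, then $\psi\ge\theta(z-1)=q-z(1-\theta)$, so the first term is at most $z$. Otherwise $1-\theta<\frac{z-1}{2z}\le\psi$, so the second term is at most $z$.

(c) If $u\ge q+1$, the left side is at most $H(z)\le q+1$. If $u=q$, then $\beta\ge\theta$, and \eqref{eq:ode} gives $(1-\beta)z\psi'(z)\le q-\psi$. If $u<q$, then necessarily $\beta=1$ and $u=z-1$, and the claim is $\psi\le z-1$.

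(d) Let $h=H(z)-q\in[\theta,1]$, $\delta=h-\theta\ge0$, and $w=H(z)+1=q+1+h$. By \eqref{eq:H},
\[
w\,\psi(w)\le z\psi+(1-\theta)(q+1)+h(q+2)=w(\psi+1)+\delta(q+1-\psi)-\psi .
\]
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\delta(q+1-\psi)\le\psi .
\end{equation}
Put $x=q-\psi>0$, and note that $x-1+\theta=z-1-\psi\ge0$. By \eqref{eq:H},
\[
\delta=\min\left\{\frac{\theta}{1-\theta}\,(x-1+\theta),\ 1-\theta\right\}.
\]

Suppose first that $\theta\ge1/z$. Then $\psi\ge q/2$ by (a), so $x\le\psi$. If $\theta\ge\frac1{x+1}$, then $\delta\le1-\theta\le\frac x{x+1}$. If $\theta<\frac1{x+1}$, then $\frac\theta{1-\theta}<\frac1x$ and $x-1+\theta<\frac{x^2}{x+1}$, so again $\delta\le\frac x{x+1}$. Thus $\delta(x+1)\le x\le\psi$, which is \eqref{eq:goal}.

Suppose now that $\theta<1/z$. If $z=1$, then $\delta=0$ and we are done. Otherwise $\frac\theta{1-\theta}<\frac1{z-1}$, and (a) gives $z-1-\psi\le\frac{(z-1)^2}{2z}$. So $\delta\le\frac{z-1}{2z}$, and
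\[
\delta(q+1-\psi)\le\frac{(z-1)(z+1)}{2z}\le\psi . \qedhere
\]
\end{proof}

\end{document}
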